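# Bisimulation of Belief States Is Linear Compression up to a Finite Symmetry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the coarsest bisimulation of the belief MDP of a finite POMDP. On any irreducible family of beliefs, and outside a proper algebraic subset, two beliefs are bisimilar exactly when their images under one linear map lie in the same orbit of one finite group. In particular, weak belief bisimulation is almost everywhere trajectory equivalence up to a finite group, and no continuous encoder of the belief simplex preserves bisimulation with fewer coordinates than a linear one. When the belief updates are invertible, we compute the map and the group in quasi-polynomial time. A polynomial-time algorithm would put graph isomorphism in P.

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) can summarize its past by a belief state, but much of this summary may be irrelevant to its task. Bisimulation says which distinctions can be dropped without changing the decision problem. In a finite MDP, the coarsest bisimulation is found by partition refinement and gives the minimal model [Givan *et al.*, 2003]. The belief MDP has infinitely many states and nonlinear dynamics, so it is not clear what its minimal model looks like, or how to compute it.

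Castro *et al.* [2009] define two bisimulations on beliefs. The *strong* one matches each observation with itself, and they identify it with trajectory equivalence. The *weak* one matches only the probabilities of classes of successor beliefs, and they show by example that it is coarser. They leave open the relationship with the lossless linear compression of Poupart and Boutilier [2003], as well as the design of efficient algorithms.

Later algorithms for bisimulation on beliefs and distributions use systems of linear equations [Jansen *et al.*, 2012; Hermanns *et al.*, 2014], in the tradition of Tzeng [1992] and of predictive state representations [Littman *et al.*, 2002]. As we will see, the weak relation of Castro *et al.* need not be the solution set of such a system. Nonlinear belief compression is used in practice [Roy *et al.*, 2005], and self-predictive representations aim at the bisimulation conditions directly [Ni *et al.*, 2024]. One known source of exact nonlinear compression is a symmetry of the hidden states [Kim, 2008]. To our knowledge, it has not been determined what other sources exist.

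We show that, apart from exceptional beliefs, linear compression and finite symmetry are the only sources. The symmetries act on linear features of the belief and need not permute the hidden states. We then give an analogue of partition refinement which maintains a vector space and a finite group in place of a partition. For POMDPs with invertible updates it terminates in quasi-polynomial time.

Sec. 2 contains the definitions, and Sec. 3 proves the structure theorem. Sec. 4 relates it to trajectory equivalence, lossless compression and the bisimulation metric. Sec. 5 gives the algorithm and the reduction from graph isomorphism. Sec. 6 discusses what remains open.

## 2 Belief States and Their Equivalences

**Definition 2.1.** A **POMDP** has a set $S$ of $n$ states, finite sets $A$ and $\Omega$ of actions and observations, reward distributions $R(s,a)$ with finite support, and matrices
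$$M_{a,\omega}(s,s')=\Pr(s',\omega\mid s,a).$$
It is **nondegenerate** if every $M_{a,\omega}$ is invertible.

A POMDP is in *standard form* if $M_{a,\omega}=P_aD_{a,\omega}$, where $P_a$ is the transition matrix and $D_{a,\omega}$ is the diagonal matrix of observation probabilities. In this form, nondegeneracy means that the $P_a$ are invertible and all observation probabilities are positive.

Beliefs are row vectors, and $B$ is the simplex of all beliefs. A column vector $f$ is identified with the linear function $f(b)=bf$, and $\mathbf 1$ is the all-ones column. For a history $w$ of action-observation pairs, $M_w$ is the corresponding product of matrices. The history has probability $bM_w\mathbf 1$ and leads to the belief $\tau(b,w)=bM_w/(bM_w\mathbf 1)$. We write $T(b,a)$ for the distribution of the next belief under action $a$.

**Definition 2.2.** Fix a finite set of linear functions, called **labels**, which includes $\mathbf 1$, and let $\Lambda$ be its span. An equivalence relation on beliefs is a **bisimulation** if related beliefs $b,c$ have the same labels and, for every $a$, the distributions $T(b,a)$ and $T(c,a)$ agree on its classes. The coarsest bisimulation is denoted $\sim$.

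Taking the reward probabilities as labels gives ordinary bisimulation of the belief MDP. Adding the observation probabilities $M_{a,\omega}\mathbf 1$ gives **weak belief bisimulation**. Our results hold for any labels unless stated otherwise.

Let $\sim_0$ be equality of labels. Let $b\sim_{k+1}c$ mean that $b\sim_k c$ and that $T(b,a)$ and $T(c,a)$ agree on the classes of $\sim_k$ for every $a$. Each $\sim_k$ contains every bisimulation.

**Definition 2.3.** The **Krylov space** $K$ is the span of the vectors $M_w\lambda$, over all histories $w$ and labels $\lambda$. Two beliefs are **strongly bisimilar** if all functions in $K$ agree on them.

This unrolls the recursive definition of Castro *et al.* When the labels are the reward and observation probabilities, and rewards are read off the observations, it is trajectory equivalence. (The last condition matters because the belief update does not condition on rewards.) Restricting beliefs to $K$ is the lossless compression of Poupart and Boutilier, with the constant function included.

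An agent typically reaches only part of $B$, so we work with arbitrary families of beliefs.

**Definition 2.4.** A subset of $X\subseteq\mathbb R^n$ is **closed** in $X$ if it is cut out by polynomial equations. A nonempty $X$ is **irreducible** if it is not the union of two proper closed subsets. A property then holds for **almost all** $b\in X$ if it holds outside a proper closed subset.

Finitely many properties that hold for almost all $b$ also hold simultaneously for almost all $b$. The simplex, its faces, and the product beliefs of a factored state space are irreducible. By Hilbert's basis theorem, descending chains of closed sets stabilize, and every set is a finite union of irreducible closed subsets. For $X=B$, a proper closed subset has measure zero.

## 3 The Structure of Belief Bisimulation

We first show that bisimilarity is determined at a finite depth. This use of the basis theorem is familiar from polynomial automata [Benedikt *et al.*, 2017].

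For a nonnegative row vector $x$, write $|x|=x\mathbf 1$. Write $x\approx y$ if $x=0$, or $y=0$, or $x/|x|\sim y/|y|$. Define $\approx_k$ from $\sim_k$ in the same way.

**Lemma 3.1.** *The relation $\approx$ is closed in the set of pairs of nonnegative vectors, and $\sim$ equals $\sim_\ell$ for some finite $\ell$.*

*Proof.* The relation $\approx_0$ is given by the equations $(x\lambda)|y|=(y\lambda)|x|$. Suppose $\approx_k$ is closed. Nonzero $x,y$ satisfy $x\approx_{k+1}y$ exactly when $x\approx_k y$ and, for each $a$, the $2|\Omega|$ vectors $xM_{a,\omega}$ and $yM_{a,\omega}$ can be partitioned into blocks such that:

1. any two vectors in a block are related by $\approx_k$;
2. in each block, $|y|\sum|xM_{a,\omega}|=|x|\sum|yM_{a,\omega}|$, where the sums are over the members of the block.

For a fixed partition these conditions are closed, and there are finitely many partitions. So $\approx_{k+1}$ is closed. The descending chain therefore stabilizes at some $\ell$. Then $\sim_\ell$ is a bisimulation, and hence equals $\sim$. □

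**Theorem 3.2.** *For every POMDP and every irreducible $X\subseteq B$, there are a linear map $L$ and a finite group $G$ of linear transformations of the span of $L(X)$ such that:*

1. *for all $b,c\in X$, if $L(c)\in G\cdot L(b)$ then $b\sim c$;*
2. *the converse holds for all $b,c$ outside a proper closed subset of $X$.*

*Proof.* Call a history *live* if it has length at most $\ell$ and has positive probability from some $b\in X$. Merge two live histories with the same actions if every pair $v,v'$ of their prefixes of equal length satisfies $bM_v\approx bM_{v'}$ for all $b\in X$.

Let $X_0$ consist of those $b\in X$ at which every live history has positive probability, and at which live histories $v,v'$ satisfy $bM_v\approx bM_{v'}$ only if they do so on all of $X$. By Lemma 3.1, almost all $b$ lie in $X_0$. Evaluating at any one of them shows that merging is an equivalence relation. Its classes form a finite tree under extension, with edges marked by actions.

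For a node $C$ and a label $\lambda$, define
$$L(b)_{C,\lambda}=\sum_{w\in C}bM_w\lambda,\qquad p_C(b)=L(b)_{C,\mathbf 1}.$$
Let $b\in X$ and $p_C(b)>0$. The histories in $C$ of positive probability all lead to the same bisimulation class, which we denote $[b]_C$. Its labels are $L(b)_{C,\lambda}/p_C(b)$. If $C$ has depth less than $\ell$, averaging over these histories shows that the next class under action $a$ has distribution
$$\sum_{C'}\frac{p_{C'}(b)}{p_C(b)}\,\delta_{[b]_{C'}},\tag{1}$$
where $C'$ ranges over the $a$-children of $C$ with $p_{C'}(b)>0$.

Let $H$ be the finite group of automorphisms of the tree that preserve the actions. It permutes the coordinates of $L$. Suppose $L(c)\in H\cdot L(b)$. Then corresponding nodes have equal probabilities and labels. By (1) and induction from the leaves, corresponding classes at depth $j$ are related by $\sim_{\ell-j}$. Hence $b\sim_\ell c$, that is, $b\sim c$.

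Conversely, let $b,c\in X_0$ be bisimilar. At these beliefs all children occur in (1), and their classes are distinct. Matching children with equal classes, from the root down, gives an element of $H$ carrying $L(b)$ to $L(c)$.

It remains to pass to a subgroup preserving the span. Let $Y$ be the smallest closed set containing $L(X)$, and let $G=\{h\in H:hY=Y\}$. This group preserves the span of $Y$, which is the span of $L(X)$. For $h\notin G$, the set $\{b\in X:hL(b)\in Y\}$ is closed. It is proper, since otherwise $hY\subseteq Y$, and $h$ has finite order. Removing these finitely many sets from $X_0$ proves the second claim. □

**Corollary 3.3.** *Every set of beliefs, in particular the set reachable from an initial belief, splits into finitely many pieces, within each of which bisimilarity has exactly the form $L(c)\in G\cdot L(b)$.*

*Proof.* Apply the theorem to each irreducible component, and repeat on the exceptional subsets. The process ends because descending chains of closed sets stabilize. □

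The next theorem shows in what respects this description is sharp.

**Theorem 3.4.** *The following hold for both ordinary and weak bisimulation.*

1. *Every finite linear group occurs in Theorem 3.2.*
2. *The exceptional set need not be empty, even in a nondegenerate POMDP.*
3. *With a continuum of observations, two nonlinear features may determine the bisimulation class when $n-1$ linear features are needed.*

*Proof.* Let $\mu$ be a distribution on a bounded set of linear maps $F:\mathbb R^m\to\mathbb R^k$. Identify $B$ with a simplex in $\mathbb R^k\times\mathbb R^m$ having $0$ in its interior. For small $\eta>0$, each map
$$(y,x)\mapsto\eta\,(y+Fx,\;x)$$
sends $B$ into itself, and so is given by an invertible stochastic matrix. Take a single action which draws $F$ from $\mu$, applies this matrix, and emits $F$ as the observation. Choose reward probabilities which, with $\mathbf 1$, span the affine functions of $y$. Observation probabilities are constant, so the two bisimulations coincide.

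We have $(y,x)\sim(y',x')$ exactly when $y=y'$ and $Fx$ has the same law as $Fx'$. This condition is necessary by the labels at times 0 and 1, and it defines a bisimulation.

For the first claim, let $\mu$ be uniform on the given group. The condition then says that $x$ and $x'$ lie in the same orbit.

For the second, let $F$ select one of three coordinates, with probabilities $\frac12,\frac13,\frac16$. A belief whose three $x$-coordinates are distinct is bisimilar only to itself. However, $x=(t,0,0)$ and $x'=(0,t,t)$ give the same law. No $L$ and $G$ can account for this pair, since they would also identify nearby beliefs with distinct coordinates.

For the third, let $Fx=\langle u,x\rangle$ with $u$ uniform on the unit sphere. The class is determined by $y$ and $\|x\|_2$. No class contains a segment, so a linear map that determines the class must be injective on $B$. □

For example, the group $\{\pm1\}$ gives the relation $x'=\pm x$, which is not linear. A rotation group of any finite order occurs with five hidden states, so $G$ need not come from permutations of $S$.

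## 4 Trajectory Equivalence and Lossless Compression

In this section $X=B$, the map $L$ is the one constructed in Theorem 3.2, and $r$ is its rank.

**Theorem 4.1.** *Suppose that the labels include the observation probabilities, or that the POMDP is nondegenerate and $\dim\Lambda\ge2$. Then $L(b)=L(c)$ exactly when $b$ and $c$ are strongly bisimilar. In particular, $r=\dim K$.*

*Proof.* The coordinates of $L$ lie in $K$. Conversely, suppose $L(u)=0$. Then $u\mathbf 1=0$, and $b+tu\sim b$ for every interior $b$ and all small $t$.

Fix $w$ with $M_w\ne0$. The belief $\tau(b+tu,w)$ is bisimilar to one of the finitely many beliefs reachable from $b$ in $|w|$ steps. Its labels are continuous in $t$ and take finitely many values, so they are constant.

In the first case, $(b+tu)M_w\lambda$ is a product of such labels along the prefixes of $w$. It is therefore constant, and $uM_w\lambda=0$.

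In the second case, constancy of the labels gives
$$(uM_w\lambda)(bM_w\mathbf 1)=(uM_w\mathbf 1)(bM_w\lambda)$$
for all interior $b$. If $\lambda$ is not constant, the vectors $M_w\lambda$ and $M_w\mathbf 1$ are independent. Hence $uM_w\lambda=uM_w\mathbf 1=0$. □

Thus, in every POMDP, weak and strong belief bisimulation differ almost everywhere only by a finite group acting linearly on predictive states.

We next show that $r$ governs all compressions, exact or approximate. Fix $0<\gamma<1$. The bisimulation metric [Ferns *et al.*, 2004; 2011] is the increasing limit $d$ of the continuous pseudometrics given by $d_0=0$ and
$$d_{k+1}(b,c)=\max_\lambda|b\lambda-c\lambda|+\gamma\max_a\mathcal W_{d_k}\big(T(b,a),T(c,a)\big),$$
where $\mathcal W$ is the optimal transport cost. It is bounded and lower semicontinuous, it satisfies the same equation, and it vanishes exactly on $\sim$.

**Theorem 4.2.** *In every POMDP:*

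1. *the least $m$ for which a continuous map $B\to\mathbb R^m$ determines the bisimulation class is $r-1$, and a linear map attains it;*
2. *as $\varepsilon\to0$, the least number of sets of $d$-diameter at most $\varepsilon$ that cover $B$ is $\Theta(\varepsilon^{-(r-1)})$, with constants depending on the POMDP and $\gamma$.*

*Proof.* We use the tree of Theorem 3.2. Take a small neighbourhood $U\subseteq X_0$ of an interior point. By continuity and lower semicontinuity, there is $\kappa>0$ such that, for all $b,c\in U$, the probabilities in (1) are at least $\kappa$, and $d([b]_{C'},[c]_{C''})\ge\kappa$ for distinct $a$-children $C',C''$ of a node.

Let $\Delta_C=d([b]_C,[c]_C)$. In any coupling of the distributions (1) for $b$ and $c$, mass sent to a different child costs at least $\kappa$ per unit. Also, the mass starting at $C'$ costs at least $\min(\kappa,\Delta_{C'})$ per unit. Since $d$ is bounded, both $\Delta_{C'}$ and the difference between the two conditional probabilities of $C'$ are $O(\Delta_C)$. The labels at $C$ differ by at most $\Delta_C$. Each coordinate of $L$ is a product of these probabilities and a label, so
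$$\|L(b)-L(c)\|=O(d(b,c))\qquad(b,c\in U).$$
Choose a disc of dimension $r-1$ in $U$ on which $L$ is injective. On this disc, $d$ is bounded below by a multiple of the Euclidean distance. This gives the lower bound in the second claim. A map that determines the class is injective on the disc, so invariance of domain gives the lower bound in the first.

The map $L$ determines the class and has the constant $\mathbf 1$ among its coordinates. Hence $r-1$ linear features suffice.

For the remaining upper bound, we show by induction on $k$ that nonzero nonnegative $x,y$ satisfy
$$\min(|x|,|y|)\,d_k(\hat x,\hat y)\le\beta\|x-y\|_1,\qquad \hat x=x/|x|,\ \hat y=y/|y|.$$
Couple equal observations maximally. After multiplication by $\min(|x|,|y|)$, the matched part costs at most $\gamma\beta\sum_\omega\|(x-y)M_{a,\omega}\|_1\le\gamma\beta\|x-y\|_1$. The labels and the unmatched part cost $O(\|\hat x-\hat y\|_1)$, and $\min(|x|,|y|)\|\hat x-\hat y\|_1\le2\|x-y\|_1$. So the induction closes for a large constant $\beta$, and $d$ is Lipschitz.

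By Carathéodory's theorem, each belief has the same image under $L$ as a belief supported on at most $r$ states. Grids on these faces give the required cover. □

Under the hypotheses of Theorem 4.1, the compression of Poupart and Boutilier therefore has the least dimension among all continuous encoders that preserve bisimulation on $B$.

## 5 Computing the Coarsest Bisimulation

The proof of Theorem 3.2 gives no useful bound on $\ell$, and its tree is exponential in $\ell$. We now avoid both problems. Throughout this section the POMDP is nondegenerate, and $X$ is either $B$ or the set of beliefs reachable from an initial belief $b_0$. Every observation then has positive probability from every belief. Linear functions that agree on $X$ are identified.

**Definition 5.1.** A **description** is a space $W\supseteq\Lambda$ of linear functions on $X$, together with a finite group $G\le GL(W)$ that fixes $\Lambda$ pointwise. It defines an equivalence relation $E$ on $X$: we have $bEc$ if some $g\in G$ satisfies $f(c)=(gf)(b)$ for all $f\in W$.

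**Theorem 5.2.** *Given rational input of size $N$, a description can be computed deterministically in time $\exp((\log N)^{O(1)})$ such that:*

1. *its relation $E$ is a bisimulation on $X$, decidable in quasi-polynomial time;*
2. *if $X$ is irreducible, then for almost all $b\in X$ and all $c\in X$, the statements $bEc$, $b\sim c$ and $b\sim_k c$ are equivalent, where $k=O(n^3)$.*

We first describe one round of refinement, then show how to keep its data small.

Let $(W,G)$ be a description. For an action $a$, call $\omega$ and $\omega'$ *interchangeable* if a single $g\in G$ witnesses $\tau(b,a\omega)\,E\,\tau(b,a\omega')$ for all $b\in X$. This is an equivalence relation. For each class $C$, choose a representative $\omega_C$, and put $b_C=\tau(b,a\omega_C)$ and $p_C(b)=\Pr(C\mid b,a)$. For $\omega\in C$, choose $g_\omega\in G$ with $f(b_C)=(g_\omega f)(\tau(b,a\omega))$ for all $b$ and $f$. Define
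$$N_Cf=\sum_{\omega\in C}M_{a,\omega}\,g_\omega f,\qquad\text{so that}\qquad (N_Cf)(b)=p_C(b)f(b_C).\tag{2}$$

Let $V=W\oplus\bigoplus_CW$, where $C$ ranges over the classes of all actions, and let
$$\pi\big(f,(f_C)_C\big)=f+\sum_CN_Cf_C.$$
Let $H$ be the finite group acting on $V$ by permuting summands that belong to the same action and applying an element of $G$ in each summand. Let $W'$ be the image of $\pi$. Let $G'$ be the group induced on $W'$ by those elements of $H$ that preserve $\ker\pi$.

Then $W\subseteq W'$, and each element of $G'$ restricts to an element of $G$. So $(W',G')$ is a description. Call its relation $E'$.

**Lemma 5.3.** *Write $bE^+c$ if $bEc$ and, for every $a$, the distributions $T(b,a)$ and $T(c,a)$ agree on the classes of $E$. Then $E'\subseteq E^+$. If $X$ is irreducible, then for almost all $b$ and all $c$, the relation $bE^+c$ implies $bE'c$.*

*Proof.* Let $\tilde b$ be the functional $v\mapsto(\pi v)(b)$ on $V$. Since $G$ fixes $\mathbf 1$, equation (2) shows that $\tilde c=\tilde b\circ h$ for some $h\in H$ exactly when $bEc$ and, for each action, some permutation $\sigma$ of its classes satisfies
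$$p_C(c)=p_{\sigma C}(b)\quad\text{and}\quad b_{\sigma C}\,E\,c_C\qquad\text{for all }C.\tag{3}$$
This holds if $bE'c$, and it implies $bE^+c$.

For the converse, take distinct classes $C,C'$ of one action and $g\in G$. The beliefs at which $g$ witnesses $b_C\,E\,b_{C'}$ form a proper closed set. So, for almost all $b$, the successors $b_C$ under each action lie in distinct classes of $E$. If $bE^+c$, the equally many successors $c_C$ must meet all these classes, with the same probabilities. This gives (3), and hence $\tilde c=\tilde b\circ h$ for some $h\in H$.

For each $h$ that does not preserve $\ker\pi$, choose $v\in\ker\pi$ with $\pi hv\ne0$. The equation $\tilde c=\tilde b\circ h$ forces $(\pi hv)(b)=0$, which fails for almost all $b$. After excluding these finitely many closed sets, $h$ must preserve $\ker\pi$, and so $bE'c$. □

To compute with $G$, we represent it by its permutation action on a finite invariant set that spans $W$. One round can multiply the size of this set by $1+|A||\Omega|$. The next lemma shrinks it again. We use the following published results.

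- **(F1)** Given generators of a permutation group on $m$ points and two colourings of the points, the coset of elements carrying one colouring to the other, if there are any, can be found in time $\exp((\log m)^{O(1)})$ [Babai, 2016].
- **(F2)** For permutation groups, the following take polynomial time: membership, preimages under an action, the centre, a chief series through a given normal subgroup, the simple factors of a chief factor, and the natural action of an alternating factor [Kantor, 1985; Kantor and Luks, 1990; Seress, 2003].
- **(F3)** The primitive idempotents of a commutative semisimple algebra over $\mathbb Q$ can be found in polynomial time [Friedl and Rónyai, 1985].
- **(F4)** A nonabelian finite simple group with a nontrivial complex projective representation of degree $m$ is alternating or has order $m^{O(\log m)}$. This follows from the classification of finite simple groups and [Landazuri and Seitz, 1974].

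We also use Minkowski's bound: a finite subgroup of $GL_m(\mathbb Q)$ has order at most $3^{m^2}$. The descent through normal subgroups below follows an approach used for matrix groups by Luks [1992] and Beals and Babai [1993].

**Lemma 5.4.** *Let $G\le GL_m(\mathbb Q)$ be finite, given by generators and a finite invariant spanning set $P$. Suppose its elements have bit size at most $s$. One can find an invariant spanning set of size $q=\exp(O(\log^4 2m))$, in time polynomial in $q$, $s$ and the input size. Its vectors have bit size polynomial in $m$ and $s$.*

*Proof.* It suffices to find a subgroup of index $\exp(O(\log^4 2m))$ that fixes a nonzero vector. Indeed, let $U$ be the invariant subspace spanned by the vectors chosen so far, and find such a subgroup $J$ for the action on $\mathbb Q^m/U$. By averaging over $J$, its fixed space in $\mathbb Q^m$ is not contained in $U$. Compute a basis of this fixed space from the generators of $J$, and add the $G$-orbit of a basis vector outside $U$. At most $m$ repetitions are needed.

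To find the subgroup, we maintain a subgroup $J$ and a nonzero projection $e$ commuting with it, starting from $G$ and the identity. Let $\bar J$ be the group induced on the image of $e$. It acts faithfully on $eP$, so (F2) applies to it.

Call an abelian subgroup of $\bar J$ *split* if the rational algebra it spans is not a field. A subgroup that is not split is cyclic, of an order $u$ with $\varphi(u)\le m$, so $u\le2m^2$. We use two moves.

*Splitting.* Given a split abelian normal subgroup, compute the primitive idempotents of its algebra. There are between 2 and $m$ of them, and $\bar J$ permutes them. Replace $e$ by one of least rank, composed with $e$, and replace $J$ by its stabilizer. The index is at most $m$, and the rank of $e$ is at least halved.

*Centralizing.* Given a noncentral $t\in\bar J$ with at most $m^{O(\log m)}$ conjugates, replace $J$ by the preimage of the centralizer of $t$. The order of the centre of $\bar J$ at least doubles.

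Let $Z$ be the centre of $\bar J$. If $Z$ is split, we split. Otherwise $|Z|\le2m^2$. If moreover $\bar J=Z$, we finish by taking the kernel of $J\to\bar J$. If not, let $Q/Z$ be a minimal normal subgroup of $\bar J/Z$. There are three cases.

1. *$Q$ is abelian.* If $Q$ is split, we split. Otherwise $|Q|\le2m^2$, and we centralize any $t\in Q\setminus Z$.

2. *$Q$ is nonabelian and $Q/Z$ is abelian.* By minimality, the centre of $Q$ is $Z$. Each $x\in Q$ is an eigenvector for conjugation by $Q$, over the field spanned by $Z$, with character $y\mapsto yxy^{-1}x^{-1}$. Distinct cosets of $Z$ have distinct characters, so their representatives are linearly independent. Thus $|Q/Z|\le m^2$ and $|Q|\le2m^4$. We centralize any $t\in Q\setminus Z$.

3. *$Q/Z$ is a product of $j$ copies of a nonabelian simple group $\Sigma$.* Minkowski's bound gives $j=O(m^2)$. The preimage of one copy is a central extension of $\Sigma$, so $\Sigma$ has a nontrivial projective representation of degree at most $m$. If $\Sigma$ is not alternating, let $t$ lift any nonidentity element of this copy. It has at most $|Z|\,j\,|\Sigma|=m^{O(\log m)}$ conjugates, by (F4). If $\Sigma$ is alternating, its degree is $O(m^2)$ by Minkowski's bound, and a lift $t$ of a 3-cycle has $m^{O(1)}$ conjugates. In either case we centralize $t$.

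There are at most $\log_2m$ splitting moves, and any run of centralizing moves has length $O(\log 2m)$. The total index is therefore $\exp(O(\log^4 2m))$. Each stabilizer or centralizer is computed by listing the corresponding orbit and forming Schreier generators.

Finally, the elements of $G$ have a common denominator of polynomial bit size, because only primes occurring in the denominators of the generators can appear. Each idempotent is an average of group elements with integer coefficients of absolute value at most $|G|$. So the projections $e$ have polynomial bit size. □

*Proof of Theorem 5.2.* Start from $(W_0,G_0)=(\Lambda,\{1\})$ and refine until the description does not change. The space grows fewer than $n$ times. While it stays fixed, the group can only shrink, and by Minkowski's bound it does so fewer than $2n^2$ times. There are thus $O(n^3)$ rounds. At the end $E=E'\subseteq E^+$, so $E$ is a bisimulation.

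Now let $X$ be irreducible, and let $E_k$ be the relation after $k$ rounds. Let $Y$ be the closure of the cone over $X$, and let $M$ be an update matrix. The chain $Y\supseteq YM\supseteq YM^2\supseteq\cdots$ stabilizes, so $YM=Y$ by invertibility. Consequently, a property of almost all beliefs also holds for all successors of almost all beliefs.

We claim that, for almost all $b$ and all $c$, the relation $b\sim_kc$ implies $bE_kc$. This is clear for $k=0$. Suppose it holds for $k$ at $b$ and at all successors of $b$, and let $b\sim_{k+1}c$. Then $bE_kc$. Also, $T(b,a)$ and $T(c,a)$ have a coupling supported on $\sim_k$, and hence on $E_k$. So $bE_k^+c$, and Lemma 5.3 gives $bE_{k+1}c$ for almost all $b$. At the last round we obtain
$$b\sim c\ \Rightarrow\ b\sim_kc\ \Rightarrow\ bEc\ \Rightarrow\ b\sim c.$$

It remains to implement a round, given an invariant spanning set $P\subseteq W$ of size $\exp(O(\log^4 2n))$.

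First, find at most $n^2$ test beliefs in $X$ whose tensor squares span those of all beliefs in $X$. For $B$, take the vertices and the midpoints of edges. For a reachable set, use breadth-first search as in Tzeng [1992], extending only those histories that enlarge the span. After clearing denominators, the condition that $g$ witnesses interchangeability is quadratic in $b$, so it can be checked on the test beliefs. Colour each $f\in P$ by its values at their $\omega$-successors, and again by its values at their $\omega'$-successors. Then (F1) decides interchangeability and finds $g$.

Next, let $I\subseteq V$ consist of one copy of $P$ in each summand. The group $H$ permutes $I$. Since $I$ spans $V$, an element of $H$ preserves $\ker\pi$ exactly when it preserves the subspace of $\mathbb Q^I$ formed by the linear relations among the vectors $\pi(i)$. A permutation preserves a subspace exactly when it preserves the entries of the orthogonal projection onto it (a device used for codes by Bardet *et al.* [2019]). Colouring $I\times I$ by these entries, (F1) gives generators of $G'$. The set $\pi(I)$ is invariant and spans $W'$, and Lemma 5.4 shrinks it.

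To bound bit sizes, let $F_0$ be the set of labels and let $F_{k+1}=F_k\cup\bigcup_CN_CF_k$. These sets are used only in the analysis. By induction, $F_k$ spans $W_k$ and is permuted by $G_k$, and each of its members is a sum of at most $|\Omega|^k$ vectors $M_w\lambda$ with $|w|\le k$. In a basis taken from $F_k$, every element of $G_k$ therefore has polynomial bit size.

Each round takes quasi-polynomial time. Finally, $bEc$ is decided by (F1), colouring $f\in P$ by $f(b)$ and by $f(c)$. □

On reachable beliefs, the output can be much smaller than the Krylov space. Suppose the POMDP is the product of a task and an independent distractor, the labels depend only on the task, and $b_0$ is a product. Observations differing only in their distractor component are then interchangeable in every round, so $W$ contains only functions of the task state. In contrast, $K$ contains all predictions about the distractor's observations.

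The simplex is always irreducible. For reachable sets there is a simple sufficient condition.

**Lemma 5.5.** *If all eigenvalues of the update matrices are positive reals, then every reachable set is irreducible.*

*Proof.* List the update matrices cyclically as $M_1,M_2,\ldots$, and let $X_j$ consist of the normalized vectors $b_0M_1^{e_1}\cdots M_j^{e_j}$ with $e\in\mathbb N^j$. These sets increase to $X$. A homogeneous polynomial, evaluated at the unnormalized vector, is an exponential polynomial in $e$ with positive bases. If it vanishes on $\mathbb N^j$, it vanishes on $\mathbb R^j$, since in each variable it is identically zero or has finitely many zeros. Analytic functions on $\mathbb R^j$ have no zero divisors. So each $X_j$ is irreducible, and so is their increasing union. □

This covers, for instance, nondegenerate POMDPs in standard form whose transition matrices are reversible with positive spectrum.

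We finish with two consequences for the whole simplex. The construction and its correctness apply to real entries as well, since a finite group cannot shrink forever.

**Lemma 5.6.** *Let $X=B$ and $\dim\Lambda\ge2$. Then the final description has $W=K$. For all $g\in G$, $a$ and $\omega$, there are $\omega'$, $t>0$ and $g'\in G$ with $gM_{a,\omega}=tM_{a,\omega'}g'$ on $K$.*

*Proof.* Let $\omega\in C$ and $M=M_{a,\omega}$. By (2), for all $b$ and all $f\in W$,
$$(bN_Cf)(bM\mathbf 1)=(bMg_\omega f)(bN_C\mathbf 1).$$
For nonconstant $f$, the linear forms $bM\mathbf 1$ and $bMg_\omega f$ are independent. Unique factorization gives $N_C\mathbf 1=tM\mathbf 1$ with $t>0$, and hence $N_C=tMg_\omega$.

At termination $N_CW\subseteq W$, so $W$ is invariant under all updates and contains $K$. The reverse inclusion holds by construction. Since $G=G'$, each $g\in G$ satisfies $gN_C=N_{\sigma C}g_C$ for some $g_C\in G$, which gives the stated identity. □

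**Theorem 5.7.** *In a nondegenerate POMDP in standard form, almost every belief is weakly bisimilar only to the beliefs to which it is strongly bisimilar.*

*Proof.* If $\dim\Lambda=1$, all beliefs are strongly bisimilar. Otherwise apply the identity of Lemma 5.6 to $\mathbf 1$. Since $M_{a,\omega}\mathbf 1$ is a label, we get $P_aD_{a,\omega}\mathbf 1=tP_aD_{a,\omega'}\mathbf 1$. Hence $D_{a,\omega}=tD_{a,\omega'}$ and $gM_{a,\omega}=M_{a,\omega}g'$. Iterating gives $gM_w\lambda=M_w\lambda$ for all $w$ and $\lambda$, so $G$ is trivial. □

For ordinary bisimulation the group can be large, and the use of Babai's algorithm reflects a real obstacle.

**Theorem 5.8.** *For ordinary bisimulation on $B$, a polynomial-time version of Theorem 5.2 would put graph isomorphism in P. This holds for POMDPs in standard form with one action and identity transitions.*

*Proof.* Take a graph with $m\ge3$ vertices. The states are its vertices and edges, viewed as sets of vertices, and one further state $*$. The reward is 1 in $*$ and 0 elsewhere. The observations are the vertices. In $*$ the observation is uniform, and in any other state $s$ the vertex $v$ is observed with probability
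$$\frac1{2m}+\frac{[v\in s]}{2|s|}.$$
The positive diagonal matrices $D_v$ separate the states, so $K=\mathbb R^S$.

Let $g\in G$, and write $gD_v=tD_{v'}g'$ by Lemma 5.6. Applying this to the indicator of $*$, which is a label, gives $t=1$. So $g$ permutes the vectors $D_w\mathbf 1$ of each length.

The closed convex cone generated by these vectors and the indicator of $*$ is the nonnegative orthant. Indeed, suitably normalized, $D_v^j\mathbf 1$ tends to the indicator of the vertex $v$, and $(D_uD_v)^j\mathbf 1$ tends to the indicator of $\{u,v\}$ when this is an edge. Thus $g$ maps the orthant onto itself. Since it fixes $\mathbf 1$, it permutes the states. Since it also permutes the vectors $D_v\mathbf 1$, it is induced by an automorphism of the graph.

Conversely, each automorphism carries every belief to a bisimilar one. So almost every bisimulation class has exactly as many elements as the graph has automorphisms, and $G$ is the automorphism group. Computing this group, or only its order, is as hard as graph isomorphism [Mathon, 1979]. □

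## 6 Discussion and Future Work

The gap between weak and strong belief bisimulation found by Castro *et al.* is, almost everywhere, a finite symmetry group. For nondegenerate POMDPs in standard form, this group is trivial. Ordinary bisimulation can compress further, through symmetries and, on reachable beliefs, by discarding distractors. One refinement procedure finds both.

The results have three limits. First, exceptional beliefs may admit further identifications, as Theorem 3.4 shows. The computed relation is a valid bisimulation at these beliefs, but need not be the coarsest there. Second, the algorithm needs invertible updates, although the structure theorem does not. A singular update can send every belief into the exceptional set. Third, the algorithm is guaranteed to be complete on a reachable set only when that set is irreducible.

For a fixed number of observations, the groups built in Sec. 5 have composition factors of bounded order. This suggests that the method of Luks [1982] could give polynomial time, provided that Lemma 5.4 can be sharpened for such groups. It would also be useful to allow symmetries that relabel actions, and to recover $W$ and $G$ from sampled trajectories when the model is unknown.
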